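# FAR-FIELD ASYMPTOTICS AND UNBOUNDED SUPPORTS IN PLANAR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH $L^1$ COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse optimal control of the equation $-\Delta y+a(y)=u$ in large planar domains is studied. The function $a$ is monotone with $a(0)=0$ and $a'(y)=O(y^2)$, the cost contains a Tikhonov term and $\mu\|u\|_{L^1}$, and the target is $o(|x|^{-2})$ in an averaged sense. For every limit $u$ of globally optimal controls on domains exhausting the plane, $r^2\int_{|x|>r}|u|\,dx$ is shown to tend either to $0$ or to $16\mu/\pi$. In the second case the support is unbounded, and for compactly supported targets it concentrates in angle on a straight line. The data for which only the second case occurs form an open set. This set contains explicit compactly supported targets, and it is dense if $a=0$.

**Key words.** optimal control of partial differential equations, sparse controls, actuator placement, biharmonic obstacle problem, monotonicity formula

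**AMS subject classifications.** 49K20, 35J61, 35B40, 35R35

## 1. Introduction

This paper is concerned with tracking problems for the equation $-\Delta y+a(y)=u$ in the plane, where the cost includes the term $\mu\|u\|_{L^1}$. The support of the optimal control is commonly read as a proposal for the location of actuators [5, 13]. Suppose that the target is confined to a small part of a large domain. One would expect the actuators to be placed near the target, and we ask whether this is so: *does the support of the optimal control stay in a fixed disc as the domain grows?*

If $a'(0)>0$, a comparison argument gives an affirmative answer (Remark 2.3). We treat the case $a'(y)=O(y^2)$. It covers the Poisson equation and the equation $-\Delta y+y^3=u$ used in the experiments of Casas, Herzog, and Wachsmuth [5]. By their representation formulas, the control vanishes exactly where the adjoint state satisfies $|\varphi|\le\mu$. The difficulty is that $\varphi$ need not decay. Seen from far away, it solves a fourth-order problem with the two obstacles $\pm\mu$, for which there is no comparison principle.

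We show that there are only two far fields. If the target is $o(|x|^{-2})$ in an averaged sense and $u$ is a limit of globally optimal controls on domains exhausting the plane, then
$$\lim_{r\to\infty}r^2\int_{|x|>r}|u|\,dx\in\Big\{0,\frac{16\mu}{\pi}\Big\};$$
see Theorem 3.5. In the second case we say that the control has a *tail*. If the target has compact support, a tail follows a straight line, with asymptotic line density $16\mu/(\pi|x|^3)$ and opposite signs on the two half-lines. The adjoint state then approaches the explicit angular profile (3.2) with error $O(1/\log|x|)$ (Theorem 4.1). Up to rotation, this far field is independent of the target, the nonlinearity, the Tikhonov parameter, and the control bounds.

Tails are stable. The data for which all limit controls have a tail form an open set. For such data, every globally optimal control on a domain containing the disc of radius $R$ about the origin is active in each dyadic annulus between a fixed radius $K$ and $R/K$ (Theorem 3.7).

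We prove that tails occur in two situations. The first concerns compactly supported targets of mean zero whose potential has positive maxima and negative minima separated by a line; a smallness condition is added if $a\ne0$. Here the tail is present as soon as $\mu$ drops below the value at which the control switches on (Theorem 5.2). The second concerns the Poisson equation, where for every $\mu$ an open and dense set of decaying targets produces a tail (Theorem 5.3). The answer to our question is therefore negative, and generically so when $a=0$.

Earlier results on unbounded domains point in the opposite direction. For second-order variational problems, an $L^1$ term forces compact support; see Brezis [2] and Caflisch et al. [4]. On an infinite time horizon, Casas and Kunisch [6] show that sparse controls of semilinear parabolic equations shut down near a stable steady state; see also [11]. We know of no earlier description of the spatial far field of sparse elliptic controls.

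Several of our tools have known precedents. The link between sparse control and a constrained biharmonic problem appears in Clason and Kunisch [8], and the biharmonic two-obstacle problem was studied in [3]. The use of a monotone energy follows Weiss [15]. Our formula is a planar, smoothed relative of that of Chang, Wang, and Yang [7]; see [10] for a version with quadratic scaling. The proof that the direction of the tail converges follows the scheme of Simon [12], with a constrained Łojasiewicz inequality in the sense of Colombo, Spolaor, and Velichkov [9].

Section 2 contains the setting and estimates that are uniform in the domain. The two far fields are identified in section 3, and convergence to a line is proved in section 4. Section 5 provides data that produce a tail, and section 6 works out an example.

## 2. Formulation of the problem and a priori estimates

For a bounded domain $\Omega\subset\mathbb R^2$ with $C^{1,1}$ boundary, we study
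$$(\mathrm P_\Omega)\qquad\min_{\alpha\le u\le\beta}\ J(u)=\frac12\int_\Omega(y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx+\mu\int_\Omega|u|\,dx,$$
where $y_u\in H^1_0(\Omega)$ solves $-\Delta y+a(y)=u$.

We write $B_r=\{|x|<r\}$, $A_r=\{r<|x|<2r\}$, and $N(x)=-\frac1{2\pi}\log|x|$, and $\|\cdot\|_p$ is the $L^p$ norm. We fix $\eta_1\in C_c^\infty(B_2)$ with $0\le\eta_1\le1$ and $\eta_1=1$ on $B_1$, and put $\eta_r=\eta_1(\cdot/r)$. Functions of the polar angle $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ are also regarded as functions on $\mathbb R^2\setminus\{0\}$.

*Assumption 1.* The function $a\in C^2(\mathbb R)$ satisfies $a(0)=0$, $a'\ge0$, and $a'(s)=O(s^2)$ as $s\to0$.

*Assumption 2.* We have $-\infty<\alpha<0<\beta<\infty$ and $\mu,\nu>0$. The target $y_d$ belongs to the space $X$ of all $f\in L^4_{\rm loc}(\mathbb R^2)$ with $\|r^2f(r\,\cdot)\|_{L^4(A_1)}\to0$ as $r\to\infty$, normed by
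$$\|f\|_X=\|f\|_{L^4(B_1)}+\sup_{r\ge1}\|r^2f(r\,\cdot)\|_{L^4(A_1)}.$$

Compactly supported functions are dense in $X$, and $\|f\|_{L^2(|x|>r)}\le C\|f\|_X/r$ for $r\ge1$. We keep $a,\alpha,\beta,\nu$ fixed and call $(y_d,\mu)\in X\times(0,\infty)$ the *data*.

Problem $(\mathrm P_\Omega)$ has a global solution. By [5, Theorem 3.1 and Corollary 3.2], each solution $u$ has a state and an adjoint state $y,\varphi\in W^{2,4}(\Omega)\cap H^1_0(\Omega)$ such that
$$-\Delta y+a(y)=u,\qquad-\Delta\varphi+a'(y)\varphi=y-y_d,\qquad u=S(\varphi),\tag{2.1}$$
where
$$S(s)=\operatorname{Proj}_{[\alpha,\beta]}\Big(-\frac1\nu\big(s-\operatorname{Proj}_{[-\mu,\mu]}(s)\big)\Big).$$
The associated subgradient of the $L^1$ norm is $\lambda=\operatorname{Proj}_{[-1,1]}(-\varphi/\mu)$. Note that $S(s)=0$ if and only if $|s|\le\mu$, and that
$$-sS(s)=|s||S(s)|\ge\mu|S(s)|,\qquad-(S(s)-S(t))(s-t)\ge\nu(S(s)-S(t))^2.\tag{2.2}$$

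**LEMMA 2.1.** *Let $\|y_d\|_X\le M$ and $1/M\le\mu\le M$. For every global solution of $(\mathrm P_\Omega)$ we have $\|y\|_\infty+\|\varphi\|_\infty\le C(M)$. The bound on $y$ depends only on $\nu$ and a bound for $\|y_d\|_2$. For every $\varepsilon>0$ there is $\rho=\rho(M,\varepsilon)$ such that $|y|\le\varepsilon$ in $\Omega\setminus B_\rho$ whenever $B_\rho\subset\Omega$.*

*Proof.* The inequality $J(u)\le J(0)$ and the state equation bound $\|y\|_{H^1}$, $\|u\|_2$, and $\|u\|_1$. If $w\in H^1_0(\Omega)$ solves $-\Delta w+cw=f$ with $c\ge0$, the truncation method [14] gives
$$\|w\|_\infty\le l+C\,|\{|w|>l\}|^{1/2}\|f\|_2\qquad(l\ge0)$$
with an absolute constant. We apply this to $y$ with $l=1$ and to $\varphi$ with $l=\mu+1$. The second level set has bounded measure because $|u|\ge\min\{1/\nu,-\alpha,\beta\}$ on it. This proves the uniform bounds.

Let $K$ be a large integer and assume $B_{8^{2K+1}}\subset\Omega$. On one of the disjoint annuli $\{r/2<|x|<4r\}$, $r=8^{K+1},\dots,8^{2K}$, the integral of $y^2+|\nabla y|^2+|u|$ is at most $C/K$. By interior estimates, $y$, $\nabla y$, and $u$ are uniformly Hölder continuous there. Hence they are uniformly small on $A_r$ for large $K$, and the control
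$$\tilde u=\eta_ru-2\nabla\eta_r\cdot\nabla y-y\Delta\eta_r+a(\eta_ry)-\eta_ra(y)$$
is feasible. Its state is $\eta_ry$. Since $|a(\eta_ry)-\eta_ra(y)|\le Cy^2$, we have $\|\tilde u\|_{L^1(A_r)}\le CK^{-1/2}$. Thus $J(u)\le J(\tilde u)$ gives
$$\|y-y_d\|_{L^2(\Omega\setminus B_r)}^2\le\|\eta_ry-y_d\|^2_{L^2(\Omega\setminus B_r)}+CK^{-1/2},$$
and so $\|y\|_{L^2(\Omega\setminus B_r)}\le CK^{-1/4}$.

The extension of $|y|$ by zero satisfies $-\Delta|y|\le C$ in $\mathbb R^2$. The mean value inequality on discs of radius $s\le1$ yields $|y(x)|\le C(K^{-1/4}/s+s^2)$ for $|x|>r+1$. It remains to choose first $s$ and then $K$. □

**DEFINITION 2.2.** *Let $(y_k,\varphi_k)$ be $W^{2,4}_{\rm loc}$ solutions of (2.1) in $B_{R_k}$, where $R_k\to\infty$ and $R_k=\infty$ is allowed, for data $(y_{d,k},\mu_k)\to(y_d,\mu)$. The sequence is called* tight *if $y_k$ and $\varphi_k$ are uniformly bounded and*
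$$\lim_{\rho\to\infty}\limsup_{k\to\infty}\sup_{B_{R_k}\setminus B_\rho}|y_k|=0.$$
*An* extremal *is a solution of (2.1) in $\mathbb R^2$ such that $\varphi$ is bounded and $y\to0$ at infinity.*

An extremal can be viewed as a constant tight sequence. By interior estimates, every tight sequence has a subsequence converging in $W^{2,4}_{\rm loc}(\mathbb R^2)$ to an extremal.

By Lemma 2.1, global solutions on domains $\Omega_k\supset B_{R_k}$, with $R_k\to\infty$ and data converging to $(y_d,\mu)$, form a tight sequence. We call the resulting limits the *optimal extremals* for $(y_d,\mu)$. They inherit the bounds of Lemma 2.1. Hence optimal extremals for convergent data again form a tight sequence.

*Remark 2.3.* Lemma 2.1 did not use the condition $a'(s)=O(s^2)$. Suppose instead that $a'(0)=2c^2$ with $c>0$. For small $\varepsilon$, the extension of $\varphi$ by zero satisfies $-\Delta|\varphi|+c^2|\varphi|\le\varepsilon+|y_d|$ outside $B_\rho$. Comparison gives
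$$|\varphi(x)|\le Ce^{-c(|x|-\rho)}+\varepsilon/c^2+C\|y_d\|_{L^2(|x|>\rho)}.$$
Taking $\varepsilon$ small and $\rho$ large, we see that the optimal controls on all sufficiently large domains are supported in one fixed disc.

The next estimates are invariant under the scaling that governs the far field.

**LEMMA 2.4.** *For a tight sequence there are $r_0$ and $C$ such that, for all large $k$ and $r_0\le r\le R_k/r_0$,*
$$\int_{A_r}(y_k^2+|u_k|)\,dx\le Cr^{-2},\tag{2.3}$$
$$\|r^2y_k(r\,\cdot)\|_{W^{1,3/2}(A_1)}+\|\varphi_k(r\,\cdot)\|_{W^{2,4}(A_1)}\le C,\tag{2.4}$$
$$|\varphi_k|\le\mu_k+C/r\quad\text{in }A_r.\tag{2.5}$$

*Proof.* We omit $k$. Let $\zeta$ be a cutoff at scale $r$, equal to $1$ on $A_r$ and supported in $\{r/2<|x|<4r\}$. Testing the state equation with $\zeta^4\varphi$ and using the adjoint equation, we find
$$\int\zeta^4(y^2-u\varphi)=\int\zeta^4yy_d+\int\zeta^4\varphi\,(a'(y)y-a(y))+\int y\,(2\nabla\zeta^4\cdot\nabla\varphi+\varphi\Delta\zeta^4).$$
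Put $Z=\|\zeta^2y\|_2$. By tightness, the middle term on the right is at most $Z^2/2$ if $r_0$ is large. With (2.2) we obtain
$$\tfrac12Z^2+\mu\int\zeta^4|u|\le Cr^{-1}Z\,(1+\|\zeta\nabla\varphi\|_2).$$
Testing the adjoint equation with $\zeta^2\varphi$ gives $\|\zeta\nabla\varphi\|_2^2\le C(1+rZ)$. Therefore $rZ\le C$, and (2.3) follows.

The functions $\Phi=\varphi(r\,\cdot)$, $Y=r^2y(r\,\cdot)$, and $U=r^4u(r\,\cdot)$ satisfy
$$-\Delta Y=U-r^4a(r^{-2}Y),\qquad-\Delta\Phi=Y-r^2y_d(r\,\cdot)-r^2a'(r^{-2}Y)\Phi.\tag{2.6}$$
The two nonlinear terms are bounded by $C|y|Y^2$ and $C|y||Y|$, respectively. After enlarging $r_0$, (2.3) bounds $Y$ in $L^2$ and $\Delta Y$ in $L^1$ on a neighborhood of $\bar A_1$. Hence $Y$ is locally bounded in $W^{1,3/2}\subset L^6$, and (2.4) follows from the second equation.

In particular, $\nabla\Phi$ is bounded. If $|\varphi(x)|=\mu+\delta$ with $x\in A_r$ and $\delta>0$, then $|u|\ge c\delta$ on a disc of radius $c\delta r$. By (2.3), $\delta^3r^2\le Cr^{-2}$, which implies (2.5). □

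We call a function $q$ *balanced* if $\int q\,dx=0$ and $\int xq\,dx=0$.

**LEMMA 2.5.** *If $q$ is balanced and $1<\gamma\le2$, then*
$$\|N*q\|_{L^4(B_1)}+\sup_{r\ge1}\|r^\gamma(N*q)(r\,\cdot)\|_{L^4(A_1)}+\|N*q\|_2\le C_\gamma\int(1+|x|)^\gamma|q|\,dx.\tag{2.7}$$
*For every extremal, $q=u-a(y)$ is balanced and $y=N*q$.*

*Proof.* Since $q$ is balanced,
$$(N*q)(rx)=\int\big[N(x-\xi/r)-N(x)+(\xi/r)\cdot\nabla N(x)\big]q(\xi)\,d\xi.$$
The $L^4(A_1)$ norm of the bracket is at most $C\min\{|\xi/r|,|\xi/r|^2\}\le C|\xi/r|^\gamma$. Moreover, $\|N(\cdot-\xi)\|_{L^4(B_1)}\le C(1+|\xi|)$. This bounds the first two terms in (2.7), and summation over dyadic annuli bounds the third.

For an extremal, Lemma 2.4 gives $y\in L^2$ and $(1+|x|)^{3/2}q\in L^1$. The Fourier transform $\hat q$ is therefore $C^1$, and $\hat q/|\xi|^2\in L^2(\mathbb R^2)$ forces $\hat q(0)=0$ and $\nabla\hat q(0)=0$. Finally, $y-N*q$ is harmonic and square integrable, so it vanishes. □

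## 3. The two possible far fields

We first study the problem obtained by letting $r\to\infty$ in (2.6). Its properties are then transferred to extremals and to $(\mathrm P_\Omega)$.

### 3.1. The limit problem

Let $\mathcal K$ be the set of $\Phi\in W^{3,3/2}_{\rm loc}(\mathbb R^2\setminus\{0\})$ for which $m=\Delta^2\Phi$ is a Radon measure on $\mathbb R^2\setminus\{0\}$ and
$$|\Phi|\le\mu,\qquad\Phi\,m=-\mu|m|,\qquad\sup_{r>0}\big(\|\Phi(r\,\cdot)\|_{W^{3,3/2}(A_1)}+r^2|m|(A_r)\big)<\infty.\tag{3.1}$$

**LEMMA 3.1.** *Consider a tight sequence and radii $r_k\to\infty$ with $r_k/R_k\to0$. Along a subsequence, and locally in $\mathbb R^2\setminus\{0\}$, we have $\varphi_k(r_k\cdot)\to\Phi\in\mathcal K$ in $W^{2,4}$ and $r_k^2y_k(r_k\cdot)\to-\Delta\Phi$ in $L^4$. Moreover, $U_k=r_k^4u_k(r_k\cdot)$ and $|U_k|$ converge weakly as measures to $m$ and $|m|$.*

*Proof.* The embedding $W^{1,3/2}\subset L^4$ is compact. In (2.6), the target term tends to zero by the definition of $X$, and the nonlinear terms tend to zero by tightness. Lemma 2.4 and interior estimates give the convergence of $\varphi_k(r_k\cdot)$, $r_k^2y_k(r_k\cdot)$, and $U_k$, together with the bounds in (3.1).

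By (2.2) and (2.5), $-\varphi_k(r_k\cdot)U_k=(\mu+o(1))|U_k|$. Hence $|U_k|$ converges to $-\Phi m/\mu$. This measure is at least $|m|$ by lower semicontinuity and at most $|m|$ because $|\Phi|\le\mu$. □

We call $\Phi$ a *blow-down at the radii $r_k$*. The same argument shows that every sequence of dilations of an element of $\mathcal K$ has a subsequence converging in $H^2_{\rm loc}$ to an element of $\mathcal K$.

Next we find the elements of $\mathcal K$ that depend only on $\theta$. On $H^2(\mathbb T)$ define
$$b(f,g)=\int_{\mathbb T}(f''g''-4f'g')\,d\theta,\qquad E(g)=\tfrac12b(g,g).$$
Elements of $\operatorname{span}\{1,\cos2\theta,\sin2\theta\}$ are called *flat*. They are biharmonic away from the origin and have $E=0$. The other relevant profile is
$$g_*(\theta)=\mu\Big(1-\frac{2|\theta|-\sin2|\theta|}{\pi}\Big),\qquad|\theta|\le\pi.\tag{3.2}$$
It satisfies $g_*(\theta+\pi)=-g_*(\theta)$ and
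$$g_*''''+4g_*''=\frac{16\mu}\pi(\delta_\pi-\delta_0),\qquad E_*:=E(g_*)=-\frac{16\mu^2}{\pi}.\tag{3.3}$$
In Cartesian coordinates,
$$-\Delta g_*=\frac{8\mu}\pi\,\frac{x_1|x_2|}{|x|^4},\qquad\Delta^2g_*=-\frac{16\mu}{\pi x_1^3}\,dx_1\otimes\delta_0(dx_2).\tag{3.4}$$

**LEMMA 3.2.** *If $\Phi=g(\theta)$ belongs to $\mathcal K$, then $g$ is flat or a rotation of $g_*$.*

*Proof.* In this proof $m=g''''+4g''$ is a measure on $\mathbb T$, and $gm=-\mu|m|$. If $m=0$, then $g$ is flat, so we assume $m\ne0$. Put $h=g'\in C^{1,1}$ and $\sigma=h''+4h$. Then $\sigma'=m$ and $\int\sigma=0$. On $Z=\operatorname{supp}m$ we have $|g|=\mu$ and $h=0$. Therefore
$$(h'^2+4h^2-2\sigma h)'=-2hm=0,$$
and $|h'|$ has a constant value $p$ on $Z$.

Let $I=(\theta_1,\theta_1+\ell)$ be a component of $\mathbb T\setminus Z$. There $\sigma$ equals a constant $\sigma_I$, and
$$h(\theta_1+s)=\sin s\,\big(\tfrac12\sigma_I\sin s+h'(\theta_1)\cos s\big).\tag{3.5}$$

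Suppose that $p=0$. Then $\sigma=0$ almost everywhere on $Z$, so there are components with $\sigma_I>0$ and with $\sigma_I<0$. By (3.5), their lengths are multiples of $\pi$. Thus there are exactly two components, both of length $\pi$, and on each of them $g$ runs monotonically between $-\mu$ and $\mu$. Hence $g$ is a rotation of $g_*$.

Suppose that $p>0$. Then $Z$ is finite, and $h'=-p\,g/\mu$ on $Z$. The function (3.5) has two simple zeros per period $\pi$, with opposite slopes. If $g$ has equal values at the ends of $I$, then $\ell\in\pi\mathbb N$, and integrating $h''+4h=\sigma_I$ gives $\sigma_I=0$. Otherwise we call $I$ a transition. In that case $\sigma_I=-2h'(\theta_1)\cot\ell$, and the same integration gives
$$\ell\cot\ell=1-\frac{4\mu}p,\qquad\sigma_I\int_Ih\,d\theta=-4\mu p\cot\ell.$$

Since $\int\sigma h=-\int g\,dm>0$, some transition has $\cot\ell<0$. By the first identity, all transitions do, so their lengths lie in $(\pi/2,\pi)\cup(3\pi/2,2\pi)$. Their number is even. Hence there are exactly two, with total length in $(\pi,2\pi)$. The remaining components have lengths in $\pi\mathbb N$, which is a contradiction. □

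To introduce a monotone energy, write $v(t,\theta)=\Phi(e^t\cos\theta,e^t\sin\theta)$ and $\Box=\partial_t^2+\partial_\theta^2$. For compactly supported $z=z(t,\theta)$,
$$\mathcal B(v,z):=\iint\Box v\,(\Box z+4z_t+4z)\,dt\,d\theta=\int\Delta\Phi\,\Delta(|x|^2z)\,dx.$$
Fix $0\le\kappa\in C_c^\infty(-1,1)$ with $\int\kappa=1$, and let $\kappa_s(t)=\kappa(t-s)$. For $\Phi\in H^2_{\rm loc}$ set
$$Q(v)=\tfrac12(\Box v)^2-2v_{tt}\Box v-4v_tv_{tt}+2v_t^2-2v_\theta^2,$$
$$H(\Phi;s)=\iint\big(\kappa_sQ(v)-\kappa_s'\,v_t\Box v\big)\,dt\,d\theta.$$
This quantity is jointly continuous in $s$ and $\Phi\in H^2_{\rm loc}$. It satisfies $H(\Phi(e^\tau\cdot);s)=H(\Phi;s+\tau)$, and it equals $E(g)$ if $\Phi=g(\theta)$.

**LEMMA 3.3.** *For $v\in W^{3,3/2}_{\rm loc}$,*
$$\frac d{ds}H(\Phi;s)=\mathcal B(v,\kappa_sv_t)-4\iint\kappa_s(v_{tt}^2+v_{t\theta}^2).\tag{3.6}$$
*If $\Phi\in\mathcal K$, then $H(\Phi;\cdot)$ is nonincreasing and $H(\Phi;\pm\infty)\in\{0,E_*\}$. If $H(\Phi;+\infty)=0$, then $\Phi$ is flat. If $H(\Phi;-\infty)=E_*$, then $\Phi$ is a rotation of $g_*$.*

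*Proof.* By density it suffices to prove (3.6) for smooth $v$. With $\chi=\kappa_s$ and $z=\chi v_t$,
$$\Box z+4z_t+4z=\chi(\Box v_t+4v_{tt}+4v_t)+\chi'(2v_{tt}+4v_t)+\chi''v_t.$$
Integration by parts gives
$$\iint\chi\,\Box v\,\Box v_t=-\tfrac12\iint\chi'(\Box v)^2,\qquad\iint\chi v_t\Box v=-\tfrac12\iint\chi'(v_t^2-v_\theta^2),$$
$$\iint\chi v_{tt}\Box v=\iint\chi(v_{tt}^2+v_{t\theta}^2)-\iint\chi'v_tv_{\theta\theta}.$$
Collecting terms, we obtain
$$\mathcal B(v,\chi v_t)=\iint\big(4\chi(v_{tt}^2+v_{t\theta}^2)-\chi'Q(v)+\chi''v_t\Box v\big),$$
which is (3.6).

Let $\Phi\in\mathcal K$. Then $\Phi$ is $C^1$ and attains an extreme value at each point of $\operatorname{supp}m$. Hence
$$\mathcal B(v,\kappa_sv_t)=\int|x|^2\kappa_s\,x\cdot\nabla\Phi\,dm=0,$$
and $H$ is nonincreasing. If $H$ is constant, then $v_t$ is constant, and it is zero because $v$ is bounded. Lemma 3.2 then applies. In general, limits of $\Phi(e^{s_j}\cdot)$ with $s_j\to\pm\infty$ have constant energy $H(\Phi;\pm\infty)$. The remaining assertions follow. □

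### 3.2. Extremals and large domains

For solutions of (2.1), $H$ need not be monotone. However, once it is negative at a large scale, it is driven to $E_*$.

**PROPOSITION 3.4.** *Consider a tight sequence and numbers with $s_k\to\infty$, $s_k'-s_k\to\infty$, and $e^{s_k'}/R_k\to0$. If $\limsup_kH(\varphi_k;s_k)<0$, then every blow-down at the radii $e^{s_k'}$ is a rotation of $g_*$.*

*Proof.* Choose $l\in(E_*,0)$ above this upper limit. We claim that $H(\varphi_k;\cdot)<l$ on $[s_k,s_k']$ for large $k$. Otherwise, along a subsequence, let $\tau_k$ be the first point of this interval where the value $l$ is attained. A blow-down $\Phi$ at $e^{\tau_k}$ has $H(\Phi;0)=l$.

If $\tau_k-s_k$ has a bounded subsequence, then $H(\Phi;s)<l$ for some $s\le0$, contrary to monotonicity. If $\tau_k-s_k\to\infty$, then $H(\Phi;s)\le l$ for all $s\le0$. By Lemma 3.3, $\Phi$ is then a rotation of $g_*$, contrary to $l\ne E_*$. This proves the claim.

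Every blow-down at $e^{s_k'}$ therefore has $H\le l$ on $(-\infty,0]$, and Lemma 3.3 applies again. □

**THEOREM 3.5.** *Under Assumptions 1 and 2, every extremal satisfies exactly one of the following statements:*

1. *All blow-downs are flat, $H(\varphi;s)\to0$, and $r^2\int_{|x|>r}|u|\,dx\to0$.*
2. *All blow-downs are rotations of $g_*$, $H(\varphi;s)\to E_*$, and $r^2\int_{|x|>r}|u|\,dx\to16\mu/\pi$.*

*Proof.* Suppose that $\liminf_{s\to\infty}H(\varphi;s)<0$. Given $s_k'\to\infty$, we can choose $s_k\to\infty$ so slowly that Proposition 3.4 applies. Thus all blow-downs are rotations of $g_*$. In the opposite case all blow-downs have $H\ge0$, so they are flat.

By Lemma 3.1 and (3.4), $r^2\int_{A_r}|u|$ tends to $0$ in the flat case and otherwise to
$$\frac{32\mu}\pi\int_1^2s^{-3}\,ds=\frac{12\mu}\pi.$$
Summation over dyadic annuli completes the proof. □

In case 2 we say that the extremal *has a tail*.

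**COROLLARY 3.6.** *A tight sequence of extremals without tails has only flat blow-downs.*

*Proof.* If a blow-down $\Phi$ at $r_k$ is not flat, then $H(\Phi;s)<0$ for some $s$. Put $s_k=s+\log r_k$ and choose $s_k'\ge s_k+k$ with $H(\varphi_k;s_k')\ge-1/k$. This contradicts Proposition 3.4. □

Let $\mathcal G\subset X\times(0,\infty)$ be the set of data for which every optimal extremal has a tail. The next theorem states what this means on bounded domains.

**THEOREM 3.7.** *Let $(y_d,\mu)\in\mathcal G$ and $\varepsilon>0$. There is $K$ with the following property. If $B_R\subset\Omega$, if $\bar u$ is a global solution of $(\mathrm P_\Omega)$ for data within distance $1/K$ of $(y_d,\mu)$, and if $K\le r\le R/K$, then*
$$\Big|r^2\int_{A_r}|\bar u|\,dx-\frac{12\mu}\pi\Big|+\min_{\theta_0}\sup_{A_r}|\bar\varphi-g_*(\theta-\theta_0)|\le\varepsilon.\tag{3.7}$$
*Moreover, $\mathcal G$ is open.*

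*Proof.* If (3.7) fails for every $K=k$, we obtain a tight sequence and radii $r_k\to\infty$ with $r_k/R_k\to0$. A subsequence converges to an optimal extremal for $(y_d,\mu)$, which has a tail. We have $H(\bar\varphi_k;s)\to H(\varphi;s)$ for each $s$. Hence we can choose $s_k\to\infty$ with $\log r_k-s_k\to\infty$ and $H(\bar\varphi_k;s_k)\to E_*$. By Proposition 3.4 and Lemma 3.1, the left side of (3.7) tends to zero along a subsequence, a contradiction.

Now take $\varepsilon=6\mu/\pi$. Every optimal extremal for data at distance less than $1/K$ satisfies $r^2\int_{A_r}|u|\ge6\mu/\pi$ for $r\ge K$. By Theorem 3.5 it has a tail. □

## 4. Convergence to a straight line

Theorem 3.5 leaves open the possibility that a tail turns slowly as $r$ increases. We now exclude this for compactly supported targets.

**THEOREM 4.1.** *Let $y_d$ have compact support, and let $(y,\varphi)$ be an extremal with a tail. There are $\theta_0$ and $C$ such that, for large $r$,*
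$$\sup_\theta|\varphi(r\cos\theta,r\sin\theta)-g_*(\theta-\theta_0)|\le\frac C{\log r}.\tag{4.1}$$
*In particular, $|\sin(\theta-\theta_0)|\le C(\log|x|)^{-1/3}$ at all distant points of $\operatorname{supp}u$.*

In coordinates with $\theta_0=0$, the rescaled state and control therefore converge to the two expressions in (3.4). The subgradient $\lambda$ tends to $(2|\theta|-\sin2|\theta|)/\pi-1$, which contains no parameter of the problem.

The proof relies on an inequality on the circle.

**LEMMA 4.2.** *Let $f\in H^2(\mathbb T)$ and $|f|\le\mu$. Then $\delta:=E(f)-E_*\ge0$. If $\delta$ is sufficiently small, there is a rotation $g$ of $g_*$ with*
$$\delta\le2\,b(f,f-g),\qquad\|f-g\|_{H^2}\le C\delta^{1/3}.$$

*Proof.* Write $f=f_e+f_o$, where $f_e$ is $\pi$-periodic and $f_o(\theta+\pi)=-f_o(\theta)$. Then $|f_e|+|f_o|\le\mu$. After a rotation, $f_o$ attains its maximum $\tau\mu$ at $0$, where $0\le\tau\le1$. The function $w=f_o-\tau g_*$ and its derivative vanish at $0$ and $\pi$. By (3.3) and parity, $g_*$, $w$, and $f_e$ are mutually $b$-orthogonal.

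Let $\tilde w\in H^2(\mathbb T)$ be the $\pi$-periodic extension of $w|_{[0,\pi]}$, so that $E(\tilde w)=E(w)$. A $\pi$-periodic function $z$ has only even Fourier modes $j$, for which $j^4-4j^2\ge0$. Hence $E(z)$ is nonnegative and controls the squared $H^2$ distance from $z$ to the flat functions. With $Z=E(\tilde w)+E(f_e)\ge0$ we obtain
$$\delta=(1-\tau^2)|E_*|+Z,\qquad b(f,f-g_*)=2\tau(1-\tau)|E_*|+2Z.$$
For small $\delta$ we have $\tau\ge1/3$, and the first inequality follows.

For the second we may take $\delta>0$, replacing it by an arbitrarily small positive number if necessary. Each of $\tilde w$ and $f_e$ has the form $\Pi+\varrho$, with $\Pi$ flat and $\|\varrho\|_{H^2}\le C\delta^{1/2}$. Adjusting $\Pi$, we arrange that $\varrho(0)=\varrho'(0)=0$. Then $|\varrho(\theta)|\le C\delta$ for $|\theta|\le\delta^{1/3}$.

For $\tilde w$, the flat part is $c\sin^2\theta$. From $|f_o|\le\tau\mu$ and (3.2) we get $\tilde w(\theta)\le C\theta^3$ and $\tilde w(-\theta)\ge-C\theta^3$ for small $\theta>0$. Taking $\theta=\delta^{1/3}$ gives $|c|\le C\delta^{1/3}$.

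It follows that $|f_e|\le\mu-\tau g_*-w\le C\delta$ on $[0,\delta^{1/3}]$. The flat part of $f_e$ is therefore $O(\delta)$ on this interval. After division by $\cos^2\theta$ it is a quadratic polynomial in $\tan\theta$, so its coefficients are $O(\delta^{1/3})$. Since $f-g_*=(\tau-1)g_*+w+f_e$, the proof is complete. □

*Proof of Theorem 4.1.* Let $v$ represent $\varphi$ in the variables $(t,\theta)$. Write $H(s)=H(\varphi;s)$ and $\Sigma_s=(s-1,s+1)\times\mathbb T$. Throughout, $s$ is large, so the target vanishes on the relevant annuli.

By (2.4) and (2.6), $v$ is bounded in $W^{3,3/2}(\Sigma_s)$. The nonlinear terms in (2.6) are bounded by $Cr^{-2}|Y|^3$ and $Cr^{-2}Y^2$, and $Y$ is bounded in $L^6$. Thus, for $z$ compactly supported in $\Sigma_s$,
$$\Big|\mathcal B(v,z)-\int|x|^2zu\,dx\Big|\le Ce^{-2s}\|z\|_{W^{2,3/2}}.\tag{4.2}$$

Let $G(\xi)=-\int_0^\xi S$, so that $0\le G(\varphi)\le(|\varphi|-\mu)_+|u|$. By (2.3) and (2.5),
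$$\int|x|^2\kappa_sv_tu\,dx=\int G(\varphi)\operatorname{div}(|x|^2\kappa_sx)\,dx=O(e^{-s}).$$
Integrating (3.6) from $s$ to $\infty$ and using (4.2), we obtain
$$4T(s+1)\le H(s)-E_*+Ce^{-s},\qquad T(s):=e^{-s}+\iint_{t>s}(v_{tt}^2+v_{t\theta}^2).\tag{4.3}$$
Define $d=d(s)>0$ by $d^2=T(s-1)-T(s+1)$. Then $e^{-s}\le d^2$ and $d\to0$.

We first claim that
$$\|v_t\|_{H^1(\Sigma_s)}\le Cd.\tag{4.4}$$
If $c$ is the mean of $v_t$ on $\Sigma_s$, Poincaré's inequality gives $\|v_t-c\|_{H^1(\Sigma_s)}\le Cd$. Hence $v(t_2,\theta)-v(t_1,\theta)=c(t_2-t_1)+O(d)$ uniformly in $\theta$. Because of the tail, $u$ takes negative values in both outer quarters of $\Sigma_s$. By (2.5), there are thus $t_1,t_2$ with $t_2-t_1\ge1$ and $\max_\theta v(t_i,\theta)=\mu+O(e^{-s})$. So $|c|\le Cd$, and (4.4) holds.

Next we compare $H(s)$ with the energy of one function on the circle. Put $f_0=\int\kappa_sv\,dt$ and $f=f_0/(1+C_1e^{-s})$, with $C_1$ chosen from (2.5) so that $|f|\le\mu$. By (4.4), $\|v(t)-f_0\|_{H^1(\mathbb T)}\le Cd$ for $|t-s|<1$. Hence
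$$\Xi:=\int\kappa_sE(v(t)-f_0)\,dt\ge-Cd^2.$$
The terms of $H$ that are linear in $v_{\theta\theta}$ add up to $-\iint(\kappa_sv_t)_tv_{\theta\theta}=-\iint\kappa_sv_{t\theta}^2$. Therefore
$$H(s)=\int\kappa_sE(v(t))\,dt+O(d^2)=E(f)+\Xi+O(d^2).\tag{4.5}$$

Let $g$ be either $f$ or a rotation of $g_*$, and take $z=\kappa_s(v-g)$. Since $|g|\le\mu$, (2.2) gives $zu\le0$, and so $\mathcal B(v,z)\le Cd^2$ by (4.2). Integration by parts gives
$$\mathcal B(v,z)=\int\kappa_s\,b(v,v-g)\,dt+\iint\big(v_{tt}(z_{tt}+4z_t+4z)+2v_{t\theta}z_{t\theta}+4v_{t\theta}z_\theta\big).$$
The first term equals $b(f,f-g)+2\Xi+O(e^{-s})$. Estimating the second by (4.4), we find
$$b(f,f-g)+2\Xi\le Cd\,\big(d+\|f-g\|_{H^1}\big).$$

The choice $g=f$ shows that $|\Xi|\le Cd^2$. By (4.5), $\delta=E(f)-E_*$ tends to zero. Choosing $g$ from Lemma 4.2 gives $\delta\le Cd(d+\delta^{1/3})$, hence $\delta\le Cd^{3/2}$. Now (4.3) and (4.5) yield
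$$T(s+1)^{4/3}\le C\big(T(s-1)-T(s+1)\big).$$

It follows that $T(s+1)^{-1/3}-T(s-1)^{-1/3}\ge c>0$. Indeed, this is immediate if $T(s+1)\le T(s-1)/2$, and otherwise it follows from the mean value theorem. Thus $T(s)\le Cs^{-3}$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{j\ge s}d(j)\le C/s$.

By (4.4), $v(t,\cdot)$ converges in $H^1(\mathbb T)$ with error $O(1/t)$. The limit is a blow-down, which proves (4.1). The last assertion follows because $|\varphi|\ge\mu$ on $\operatorname{supp}u$ and $\mu-|g_*(\theta)|\ge c|\sin\theta|^3$. □

## 5. Data that produce a tail

It remains to show that $\mathcal G$ is not empty. In both results of this section, we perturb an extremal whose adjoint state stays strictly between $-\mu$ and $\mu$ at infinity. We show that the perturbed adjoint state reaches $\pm\mu$ at some large radius. The following lemma will prevent it from doing so with a flat profile.

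**LEMMA 5.1.** *Let $r_k\to\infty$, and let $W_k\in W^{2,4}_{\rm loc}(\mathbb R^2)$ solve $-\Delta W_k=N*q_k+e_k$. Assume that $q_k=q_k'+q_k''$ is balanced, that $q_k''=0$ in $B_{r_k}$, and that*
$$\int(1+|x|)^2|q_k'|\,dx+\|e_k\|_1\le Cr_k^{-1/2},\qquad\int_{|x|>r}|q_k''|\,dx\le Cr^{-2}\quad(r\ge r_k).$$
*If the mean of $W_k$ on the unit circle tends to $c$, and $W_k(r_k\cdot)$ converges in $H^2_{\rm loc}(\mathbb R^2\setminus\{0\})$ to a flat function $\Pi$, then $\Pi\equiv c$.*

*Proof.* Put $z_k=N*q_k$. The Fourier expansion of the logarithm and $\int q_k=0$ give the following for the mean $\bar z_k(r)$ and the second Fourier coefficient $z_k^{(2)}(r)$ on $\{|x|=r\}$:
$$\bar z_k(r)=-\frac1{2\pi}\int_{|\xi|>r}\log\frac{|\xi|}r\,q_k\,d\xi,\qquad|z_k^{(2)}(r)|\le C\int\min\Big\{\frac{|\xi|}r,\frac r{|\xi|}\Big\}^2|q_k|\,d\xi.$$
For $r=\vartheta r_k$ with $0<\vartheta<1$, we obtain $r^2|z_k^{(2)}(r)|\le Cr_k^{-1/2}+C\vartheta^4$. Since $r_k^2e_k(r_k\cdot)\to0$ in $L^1$, the second Fourier coefficient of $|x|^2\Delta\Pi$ is $O(\vartheta^4)$. It does not depend on $\vartheta$, so $\Pi$ is constant.

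The circular mean $\bar W_k$ satisfies
$$2\pi r|\bar W_k'(r)|=\Big|\int_{B_r}(z_k+e_k)\Big|\le\int|\xi|^2|q_k'|+r\int|\xi||q_k''|+\|e_k\|_1\le Cr_k^{-1/2}+\frac{Cr}{r_k}.$$
Hence $|\bar W_k(\vartheta r_k)-\bar W_k(1)|\le Cr_k^{-1/2}\log r_k+C\vartheta$. We let $k\to\infty$ and then $\vartheta\to0$. □

### 5.1. Parameters just below the threshold

**THEOREM 5.2.** *Let $y_d\in L^4(\mathbb R^2)$ have compact support and mean zero, and put $V=N*y_d$. Assume that $V$ takes both signs and that a straight line strictly separates its global maximum points from its global minimum points. Let*
$$\mu_0=\tfrac12(\max V-\min V).$$
*There is $\mu_*>0$, depending only on $a$, $\nu$, and an upper bound for $\|y_d\|_2$, such that the following statements hold if $\mu_0<\mu_*$:*

1. *For $\mu\ge\mu_0$, every optimal extremal has $u=0$.*
2. *There is $\mu_1\in(0,\mu_0)$ such that $(y_d,\mu)\in\mathcal G$ for all $\mu\in(\mu_1,\mu_0)$.*

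*One can take $\mu_*=\infty$ if $a=0$, and $\mu_*=\frac23\nu^{1/4}$ if $a(y)=y^3$.*

The conditions on $V$ hold for every nonzero compactly supported target that is odd in $x_1$ and nonnegative for $x_1>0$, since then $V$ has the sign of $x_1$. The condition $\mu_0<\mu_*$ holds for all small multiples of such a target.

*Proof.* Put $c_0=\frac12(\max V+\min V)$ and $\varphi_0=c_0-V$. Then $\Delta\varphi_0=y_d$, $|\varphi_0|\le\mu_0$, and $\varphi_0\to c_0$ at infinity, where $|c_0|<\mu_0$. Also $\Delta(\eta_R\varphi_0)\to y_d$ in $L^2$ as $R\to\infty$.

Consider global solutions on domains containing $B_{2R}$, with $R\to\infty$ and data converging to $(y_d,\mu)$. The state equation gives $\int y_dy=\int\eta_R\varphi_0\,(a(y)-u)+o(1)$. Hence $J(u)\le J(0)$ implies
$$\tfrac12\|y\|_2^2+\tfrac\nu2\|u\|_2^2-\mu_0\|a(y)\|_1\le(\mu_0-\mu)\|u\|_1+o(1).$$
By Lemma 2.1, $|a(y)|\le C_ay^2$, where $C_a$ depends only on $a$, $\nu$, and the bound for $\|y_d\|_2$. The left side is thus at least $c\|y\|_2^2$ with $c>0$ if $\mu_0<\mu_*:=1/(2C_a)$. For $a(y)=y^3$, the state equation gives $\|y\|_4^4\le\|u\|_2\|y\|_2$, and so
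$$\|y\|_3^3\le\|y\|_2^{3/2}\|u\|_2^{1/2}\le\tfrac34\nu^{-1/4}\big(\|y\|_2^2+\nu\|u\|_2^2\big).$$
This gives the stated value of $\mu_*$. In the limit, every optimal extremal satisfies
$$\|y\|_2^2\le C(\mu_0-\mu)_+/\mu,\tag{5.1}$$
which proves statement 1.

Suppose that statement 2 fails. Then there are $\mu_k<\mu_0$ with $\mu_k\to\mu_0$ and optimal extremals $(y_k,\varphi_k)$ without tails. They form a tight sequence. By (5.1), a subsequence converges to an extremal with $y=u=0$. For this limit, $\varphi+V$ is bounded and harmonic, and $|\varphi|\le\mu_0$. Thus $\varphi=\varphi_0$.

Fix $\rho$ with $\sup_{|x|\ge\rho}|\varphi_0|<\mu_0$, and define
$$r_k=\inf\{|x|:\ |x|\ge\rho,\ |\varphi_k(x)|\ge\mu_k\}\in[\rho,\infty].\tag{5.2}$$
Then $r_k\to\infty$. We have $u_k=u_k'+u_k''$, with $u_k'$ supported in $B_\rho$ and $u_k''=0$ in $B_{r_k}$.

For large $k$, the function $u_k'$ is positive only near maximum points of $V$ and negative only near minimum points. By the separation assumption, there is a fixed affine function $\ell$ with $\ell u_k'\ge|u_k'|$. Moreover,
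$$\int(1+|x|)^2|a(y_k)|\le C\varepsilon_k\|y_k\|_2,\qquad\varepsilon_k^2:=\int(1+|x|)^4y_k^4.$$
Here $\varepsilon_k\to0$, because $y_k\to0$ locally uniformly and $\int_{A_r}y_k^4\le Cr^{-6}$ by (2.4).

Since $u_k-a(y_k)$ is balanced, (2.3) gives
$$\|u_k'\|_1\le\int\ell\,(a(y_k)-u_k'')\le Cr_k^{-1}+C\varepsilon_k\|y_k\|_2.$$
Estimate (2.7) with $\gamma=3/2$ gives $\|y_k\|_2\le C(\|u_k'\|_1+r_k^{-1/2}+\varepsilon_k\|y_k\|_2)$. Combining the two, we obtain for large $k$
$$\|y_k\|_2+\|u_k'\|_1\le Cr_k^{-1/2}.\tag{5.3}$$

If $r_k=\infty$, then $y_k=u_k=0$ and $\varphi_k+V$ is constant. This is impossible, since $|\varphi_k|\le\mu_k<\mu_0$. Hence $r_k<\infty$, and a blow-down $\Phi$ at $r_k$ satisfies $\max_{|x|=1}|\Phi|=\mu_0$. By Corollary 3.6, $\Phi$ is flat.

In view of (5.3), Lemma 5.1 applies with
$$W_k=\varphi_k+V,\qquad q_k'=u_k'-a(y_k),\qquad q_k''=u_k'',\qquad e_k=-a'(y_k)\varphi_k.$$
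It gives $\Phi\equiv c_0$, which contradicts $|c_0|<\mu_0$. □

The smallness condition served only to obtain (5.1). It is of the same type as the criterion for global optimality in [1].

### 5.2. Generic targets for the Poisson equation

**THEOREM 5.3.** *Let $a=0$. For every $\mu>0$, the set $\{y_d\in X:(y_d,\mu)\in\mathcal G\}$ is open and dense in $X$. In particular, its compactly supported elements are dense in $X$.*

Two lemmas prepare the proof. In both, $a=0$ and $\mu$ is fixed.

**LEMMA 5.4.** *Extremals $(y,\varphi)$ and $(\tilde y,\tilde\varphi)$ for the targets $y_d$ and $y_d+f$ satisfy*
$$\|\tilde y-y\|_2^2+\nu\|\tilde u-u\|_2^2\le\int f\,(\tilde y-y)\,dx.$$
*In particular, all extremals for one target have the same state and control.*

*Proof.* Test the difference of the state equations with $\eta_r(\tilde\varphi-\varphi)$, and use the adjoint equations and (2.2). By Lemma 2.4, the terms containing derivatives of $\eta_r$ are $O(r^{-2})$. Let $r\to\infty$. □

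If the control $u$ of an extremal is not zero, then it is continuous and changes sign. We can therefore choose a disc $D$ whose closure lies in $\{0<|u|<\min(-\alpha,\beta)\}$. On $D$ the control determines $\varphi$, and
$$S(\varphi-\nu w)=u+w\quad\text{for all }w\in C_c^\infty(D)\text{ with }\|w\|_\infty\text{ small}.\tag{5.4}$$

**LEMMA 5.5.** *Let $y_d$ have compact support and nonzero mean, and let $(y_d,\mu)\notin\mathcal G$. Every neighborhood of $y_d$ in $X$ contains a target with an extremal $(\hat y,\hat\varphi)$ such that $\hat u\ne0$ and $\sup_{|x|\ge\rho}|\hat\varphi|<\mu$ for some $\rho$.*

*Proof.* Let $(y,\varphi)$ be an extremal for $y_d$ without a tail. If $u=0$, then $y=0$ and $\varphi+N*y_d$ is harmonic with at most logarithmic growth. It would be constant, and $\varphi$ would be unbounded. Hence $u\ne0$, and we fix $D$ as above.

Let the flat function $\Pi$ be a blow-down at radii $r_k$. The function $y_\Pi=-\Delta\Pi$ is a linear combination of second derivatives of $N$. Applying the same combination to a bump of mass one, we obtain $w_0\in C_c^\infty(D)$ with $N*w_0=y_\Pi+O(|x|^{-3})$.

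For $0<\varepsilon<1$ put
$$\tilde\varphi_k=\eta_{r_k}\varphi+(1-\eta_{r_k})(1-\varepsilon)\Pi,\qquad\tilde y_k=\eta_{r_k}y+(1-\eta_{r_k})y_\Pi.$$
The residual $q_k=S(\tilde\varphi_k)+\Delta\tilde y_k$ is supported in $\bar A_{r_k}$. Since $|\Pi|\le\mu$, we have $|S(\tilde\varphi_k)|\le|u|$. By Lemma 3.1, $r_k^4u(r_k\cdot)$ and $r_k^2y(r_k\cdot)-y_\Pi$ tend to zero in $L^1_{\rm loc}(\mathbb R^2\setminus\{0\})$. The first is the negative Laplacian of the second, so the second also tends to zero in $W^{1,1}_{\rm loc}$. Consequently $\|q_k\|_1=o(r_k^{-2})$.

All moments of $q_k$ up to order two thus tend to zero. We choose $w_k$ in a fixed six-dimensional subspace of $C_c^\infty(D)$ so that these moments vanish for $q_k+w_k$. Then $w_k\to0$ in $C^2$. The potential $z_k=N*(q_k+w_k)$ is $O(|x|^{-3})$, and $\|z_k\|_X\to0$ by (2.7) with $\gamma=2$. Define
$$\hat\varphi=\tilde\varphi_k-\nu(w_k-\varepsilon w_0),\qquad\hat y=\tilde y_k+z_k-\varepsilon N*w_0,\qquad\hat y_d=\hat y+\Delta\hat\varphi.$$

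For small $\varepsilon$ and large $k$, (5.4) gives $-\Delta\hat y=S(\hat\varphi)\ne0$. Outside $B_{2r_k}$ we have $|\hat\varphi|\le(1-\varepsilon)\mu$ and
$$\hat y_d=z_k+\varepsilon(y_\Pi-N*w_0)=O(|x|^{-3}).$$
Hence $\hat y_d\in X$, and $(\hat y,\hat\varphi)$ is an extremal for this target.

Finally, $\tilde y_k+\Delta\tilde\varphi_k$ equals $y_d$ in $B_{r_k}$ and $\varepsilon y_\Pi$ outside $B_{2r_k}$. By Lemma 3.1, its rescaled $L^4$ norm on $A_{r_k}$ is at most $C\varepsilon+o(1)$. Therefore $\|\hat y_d-y_d\|_X\le C\varepsilon+o(1)$ as $k\to\infty$. □

*Proof of Theorem 5.3.* Openness follows from Theorem 3.7. Suppose that a nonempty open set $O\subset X$ contains no target with $(y_d,\mu)\in\mathcal G$. By Lemma 5.4, no extremal for a target in $O$ has a tail.

Compactly supported functions of nonzero mean are dense in $X$. By Lemma 5.5, some $y_d\in O$ has an extremal $(y,\varphi)$ with $u\ne0$ and $\sup_{|x|\ge\rho}|\varphi|<\mu$. Fix a disc $D$ for this extremal, and put $f=-\Delta(\eta_\rho x_1)$.

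For large $k$, let $(y_k,\varphi_k)$ be an optimal extremal for $y_d+f/k\in O$. This sequence is tight. By Lemma 5.4, each of its limits has state $y$ and control $u$. The limiting adjoint state differs from $\varphi$ by a harmonic function that vanishes on $D$. Thus $\varphi_k\to\varphi$ locally uniformly.

Define $r_k\to\infty$ by (5.2) with $\mu_k=\mu$, and split $u_k=u_k'+u_k''$ as before. Since $u_k-u$ is balanced, for large $k$
$$\int f\,(y_k-y)=\int\eta_\rho x_1(u_k-u)=-\int x_1u_k''\le\frac C{r_k}.$$
Lemma 5.4 gives $\|y_k-y\|_2+\|u_k-u\|_2\le Cr_k^{-1/2}$. The function
$$W_k=\varphi_k-\varphi+\eta_\rho x_1/k$$
is bounded and satisfies $-\Delta W_k=y_k-y$.

If $r_k=\infty$, then $y_k=y$ and $u_k=u$. So $W_k$ is constant and equals $x_1/k$ on $D$, which is impossible. Hence $r_k<\infty$.

Let $\Phi$ and $\Phi_0$ be blow-downs of $\varphi_k$ and $\varphi$ at $r_k$ along a common subsequence. Both are flat by Corollary 3.6. Lemma 5.1, with $q_k'=u_k'-u$, $q_k''=u_k''$, $e_k=0$, and $c=0$, gives $\Phi=\Phi_0$. But $\max|\Phi|=\mu$ by the definition of $r_k$, whereas $\max|\Phi_0|<\mu$. □

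*Remark 5.6.* The perturbations in Lemma 5.5 are not confined to a fixed disc. We have not proved density among targets with a prescribed support, nor for $a\ne0$. All results above are two-dimensional, and the constants $K$ and $\mu_1$ are obtained by compactness.

## 6. An example

We take the state equation and the fixed parameters of the test problem in [5, section 6]:
$$-\Delta y+y^3=u,\qquad\nu=2\cdot10^{-3},\qquad\alpha=-12,\qquad\beta=12.$$
As the target we choose $y_d=x_1$ in $B_1$ and $y_d=0$ elsewhere. Its potential is
$$V(x)=\frac{x_1(2-|x|^2)}8\quad(|x|\le1),\qquad V(x)=\frac{x_1}{8|x|^2}\quad(|x|\ge1).$$
The extreme values $\pm\sqrt6/18$ are attained at $(\pm\sqrt{2/3},0)$. Thus
$$\mu_0=\frac{\sqrt6}{18}\approx0.136<0.140<\tfrac23\nu^{1/4},$$
and Theorem 5.2 applies.

For $\mu\ge\mu_0$, the globally optimal controls on $\Omega=B_R$ tend to zero locally uniformly as $R\to\infty$. For each $\mu$ slightly below $\mu_0$, Theorem 3.7 provides a constant $K$ such that every globally optimal control on $B_R$ satisfies
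$$\int_{r<|x|<2r}|\bar u|\,dx\ge\frac{6\mu}{\pi r^2}\qquad\text{for }K\le r\le R/K.$$
Although the target is supported in the unit disc, actuators are placed at distances proportional to $R$. By Theorem 4.1, every limit of these controls as $R\to\infty$ has the far field (3.4), up to a rotation.
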